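# An Approximation Dichotomy for Nonconvex Graph-Guided Sparsity Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonconvex graph-guided regularizers are usually handled by splitting methods that converge to critical points, with no control of the objective value. We study when the proximal problem of such a regularizer can be solved within a constant factor of the *global* minimum. We give a polynomial-time algorithm with factor $4+\epsilon$ for every graph and all concave penalties, which may differ from edge to edge. We then classify semi-algebraic penalties. Under the Unique Games Conjecture, a constant factor is impossible exactly when the penalty is sublinear both at zero and at infinity. Thus quadratic splitting of the $\ell_0$, capped-$\ell_1$, MCP, SCAD or log-sum penalty turns an approximable problem into an inapproximable one. Under the same conjecture, the classical factor 2 for the $\ell_0$ penalty is optimal even for the least squares loss.

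## Introduction

When the variables of a model are linked by a graph, it is natural to ask that neighbors take equal values. This leads to

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x)+g(\mathbf{Dx}),\qquad g(\mathbf{Dx})=\sum_{e=(i,j)\in E}\psi_e(|x_i-x_j|),\tag{1}$$

where $f$ is a loss and $\mathbf D$ is the incidence matrix. Convex penalties shrink large differences, so nonconvex ones are often preferred (Fan and Li 2001).

Zhang, Qian, and Gong (2016) identified the main obstacle: the proximal map of $g(\mathbf D\,\cdot)$ is difficult to compute. They replaced the constraint $\mathbf z=\mathbf{Dx}$ by a quadratic term, and proved that their alternating Forward-Backward splitting (AFBS) method converges to a critical point of the resulting surrogate. Recent analyses also let the smoothing parameter vary (Tao 2026; Xu, Li, and Pong 2026). Criticality, however, says little about quality. For the $\ell_0$ penalty and $f(\mathbf x)=\frac12\|\mathbf x-\mathbf y\|^2$, the unprocessed input $\mathbf y$ is always a local minimizer.

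Global guarantees come from work on metric labeling:

- The $\ell_0$ penalty admits factor 2 (Boykov, Veksler, and Zabih 2001; Kleinberg and Tardos 2002). Fan and Guan (2018) used this approximation to obtain statistical guarantees.
- The capped-$\ell_1$ penalty admits factor $2+\sqrt2$, and $\min(t^2,M)$ on integer labels admits $O(\sqrt M)$ (Chekuri et al. 2004).
- For $t^a$ with $a<1$, hierarchical couplings give a factor that diverges as $a\to1$ (Li and Anantharam 2019).
- For a general concave penalty shared by all edges, the best bound we know is $O(\log k)$ with $k$ labels (Kleinberg and Tardos 2002; Fakcharoenphol, Rao, and Talwar 2004).

The sharp hardness results for labeling use finitely many labels and freely chosen vertex costs (Manokaran et al. 2008). They do not settle the proximal problem, whose variables are real and whose loss is quadratic.

In this paper, we determine which semi-algebraic penalties have an approximable proximal problem. On the positive side, one rounding rule, which never looks at the penalty, loses a factor of at most 4 for all concave penalties at once. On the negative side, the Unique Games Conjecture (UGC) excludes every constant factor for penalties that are flat at zero and sublinear at infinity. This class contains the discrete Mumford–Shah, or weak membrane, model (Blake and Zisserman 1987). So among semi-algebraic penalties of sublinear growth, the singularity at zero that produces sparsity is also what permits global approximation.

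## Problem Formulation

We consider the proximal problem associated with (1):

$$\Phi^*=\inf_{\mathbf x\in\mathbb R^d}\Big\{\Phi(\mathbf x):=\tfrac12\|\mathbf x-\mathbf y\|^2+g(\mathbf{Dx})\Big\}.\tag{2}$$

Our standing assumptions are as follows.

**(A1)** The graph is arbitrary and may have parallel edges. No rank condition is placed on $\mathbf D$.

**(A2)** Each $\psi_e$ is a *penalty*: it is finite and nondecreasing on $[0,\infty)$, and vanishes exactly at $0$. It may be discontinuous.

**(A3)** The data are rational, and penalties can be evaluated to any precision in polynomial time.

An algorithm has *factor* $C$ if it runs in randomized polynomial time and its output satisfies $\mathbb E\,\Phi(\hat{\mathbf x})\le C\Phi^*$. A penalty $\psi$ is *hard within* $C$ if, when all $\psi_e=\psi$, it is NP-hard to distinguish $\Phi^*\le b$ from $\Phi^*>Cb$ for a given $b>0$. Clipping $\mathbf x$ to an interval that contains all the data never increases $\Phi$, and we use this freely.

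**Example 1 (Concave Fused Penalties)** The $\ell_0$ penalty $\mathbf I(t\ne0)$, the capped-$\ell_1$ penalty $\min(t,\theta)$, the log-sum penalty (LSP) $\log(1+t/\theta)$, MCP and SCAD are concave on $[0,\infty)$. Their weights and shape parameters may vary across edges.

**Example 2 (Quadratic Splitting)** For problem (2), AFBS minimizes $\frac12\|\mathbf x-\mathbf y\|^2+g(\mathbf z)+\frac\rho2\|\mathbf z-\mathbf{Dx}\|^2$. Eliminating $\mathbf z$ gives (2) with

$$\psi^\rho(t)=\inf_z\Big\{\psi(|z|)+\frac\rho2(z-t)^2\Big\}\le\min\Big(\frac\rho2t^2,\psi(t)\Big).\tag{3}$$

This is again a penalty. Scaling $z$ with $t$ shows that it is nondecreasing, and $\psi^\rho(t)\ge\min(\psi(t/2),\rho t^2/8)$. For $\ell_0$ it is the weak membrane penalty $\min(\rho t^2/2,1)$.

Table 1: Approximability of (2). Achievable factors omit an arbitrarily small $\epsilon$. Bold entries are proved here.

| Penalty | Achievable factor | Hard under UGC within |
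|---|---|---|
| $\ell_0$ | 2 | **any factor below 2** |
| capped-$\ell_1$ | $2+\sqrt2$ | **any factor below 2** |
| MCP, SCAD, LSP | **4** | **any factor below 2** |
| arbitrary concave $\psi_e$ (worst case) | **4** | **any factor below 2** |
| $\psi^\rho$, for $\psi$ in Example 1 | | **every constant** |
| $t^2/(1+t^2)$, $\log(1+t^2)$ | | **every constant** |

## Proposed Method

The method discretizes the line, solves a linear program, and rounds its solution.

Put $t_e=|y_i-y_j|$. For any $\mathbf x$, either $|x_i-x_j|\ge t_e/2$ or the loss is at least $t_e^2/16$. Hence

$$\Phi^*\ge\Phi_0:=\max_e\min\big(t_e^2/16,\ \psi_e(t_e/2)\big).\tag{4}$$

If $\Phi_0=0$, then $\mathbf y$ is optimal. Otherwise, fix $\epsilon\in(0,1]$ and a rational $\delta>0$ with $\epsilon\Phi_0/4\le d\delta^2\le\epsilon\Phi_0$. The *labels* $c_1<\dots<c_k$ are those numbers

$$y_i,\qquad y_i\pm\delta(1+\epsilon)^r\quad(r=0,1,\dots)\tag{5}$$

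that lie in $[\min\mathbf y,\max\mathbf y]$.

We use the relaxation of Chekuri et al. (2004), with the penalties multiplied by 4. Its variables are a distribution $\mu_i$ on $\{1,\dots,k\}$ for each vertex, and a coupling $\kappa_e$ of $\mu_i$ and $\mu_j$ for each edge $e=(i,j)$:

$$\min\ \sum_{i,a}\tfrac12\mu_i(a)(c_a-y_i)^2+4\sum_{e,a,b}\kappa_e(a,b)\,\psi_e(|c_a-c_b|).\tag{6}$$

Gap $j$ is the interval $(c_j,c_{j+1})$, of length $\ell_j$. It receives an exponential *clock* $\tau_j$ of rate $\ell_j$ and a uniform variable $U_j\in(0,1)$, all independent. Algorithm 1 uses these variables to turn a distribution $\mu$ into a number $X_\mu$.

**Algorithm 1** Two-Sample Rounding

1. Set $I=\{1,\dots,k\}$.
2. If $I=\{a\}$, output $c_a$.
3. Let $j$ be the gap inside $I$ with the smallest clock. Split $I$ there into a left part $I^-$ and a right part $I^+$. Put $p=\mu(I^-)/\mu(I)$.
4. If $U_j<p^2$, set $I=I^-$ and go to step 2.
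5. If $U_j>1-(1-p)^2$, set $I=I^+$ and go to step 2.
6. Otherwise output the midpoint of gap $j$.

**Algorithm 2** Approximate Global Proximal Map

1. Form the labels (5) and solve (6).
2. Draw one family $(\tau_j,U_j)$, shared by all vertices.
3. Output $\hat x_i=X_{\mu_i}$ for $i=1,\dots,d$.

**Remark** Rounding down a random hierarchy is due to Kleinberg and Tardos (2002), and Charikar (2002) viewed it as a simultaneous coupling of distributions. The usual rule descends with probabilities $p$ and $1-p$, so disagreements can accumulate over all levels. Algorithm 1 instead follows two independent samples from $\mu$ and stops when they separate. Stopping costs nothing for a convex loss, and the squared probabilities make the disagreements summable.

## Approximation Analysis

The first theorem gives the two properties of the rounding.

**Theorem 1** *Let $\mu,\nu$ be distributions on the labels, rounded with the same random variables.*

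*(i) For every convex $\phi$, $\ \mathbb E\,\phi(X_\mu)\le\sum_a\mu(a)\phi(c_a)$.*

*(ii) For every concave penalty $\psi$ and every coupling $\kappa$ of $\mu$ and $\nu$,*

$$\mathbb E\,\psi(|X_\mu-X_\nu|)\le4\sum_{a,b}\kappa(a,b)\,\psi(|c_a-c_b|).$$

It yields a global guarantee in which the factor 4 falls on the regularizer alone.

**Theorem 2** *Suppose that all $\psi_e$ are concave. Then Algorithm 2 satisfies, for every $\mathbf x\in\mathbb R^d$,*

$$\mathbb E\,\Phi(\hat{\mathbf x})\le(1+\epsilon)\Big[\tfrac12\|\mathbf x-\mathbf y\|^2+4g(\mathbf{Dx})\Big].$$

*Its running time is polynomial in the input length, $1/\epsilon$ and $\log(2+1/\Phi_0)$.*

Since $\psi_e(t)\ge\psi_e(1)\min(t,1)$, the last quantity is polynomial in the input length and in $\max_e|\log\psi_e(1)|$.

We next turn to penalties that are flat at zero.

**Theorem 3** *Assume UGC. Let $\psi$ be a penalty with $\psi(t)\le C\min(t^{1+a},t^{1-a})$ for some $C>0$ and $a\in(0,1)$. Then $\psi$ is hard within every constant.*

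By (3), this applies to $\psi^\rho$ for every fixed $\rho>0$ and every penalty in Example 1. Theorems 2 and 3 lead to the classification.

**Theorem 4 (Dichotomy)** *Let $\psi$ be a semi-algebraic penalty, used on every edge.*

*(i) If $\psi(t)/t\to0$ both as $t\to0$ and as $t\to\infty$, then under UGC $\psi$ is hard within every constant.*

*(ii) In every other case, (2) has a constant-factor algorithm.*

Finally, the penalties in Example 1 admit no factor below 2.

**Theorem 5** *Assume UGC. Every penalty with $\psi(2t)/\psi(t)\to1$ as $t\to\infty$ is hard within every constant smaller than 2. In particular, the approximation threshold of the $\ell_0$ fused proximal problem is exactly 2.*

**Remark** Theorem 2 also applies to (1) when $f$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. Let $\mathbf y$ minimize $f$, and run Algorithm 2 with the penalties $\psi_e/L$. The quadratic upper and lower bounds on $f-f(\mathbf y)$ give, for every $\mathbf x$,

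$$\mathbb E[f(\hat{\mathbf x})+g(\mathbf D\hat{\mathbf x})]\le f(\mathbf y)+(1+\epsilon)\Big[\frac L\sigma\big(f(\mathbf x)-f(\mathbf y)\big)+4g(\mathbf{Dx})\Big].$$

All five theorems are proved in the supplemental material below.

## Conclusion

We have given a factor $4+\epsilon$ algorithm for the proximal problem of every concave graph-guided regularizer. We have also classified the semi-algebraic penalties that admit a constant factor, and found the exact threshold for $\ell_0$. The algorithms are unconditional. The lower bounds assume UGC and concern worst-case graphs with a very large data range. The best universal factor for concave penalties, which lies between 2 and 4, remains open.

## Supplemental Material

### Proof of Theorem 1

The clocks determine a binary tree of intervals of labels, which we call *cells*. Given the clocks, the run for $\mu$ reaches a cell $I$ with probability $\mu(I)^2$.

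**(i)** Draw labels $Z,Z'$ independently from $\mu$. Given that both lie in $I$, both lie in $I^-$ with probability $p^2$, and both lie in $I^+$ with probability $(1-p)^2$. Thus $X_\mu$ has the law of the following variable: $Z$ if $Z=Z'$, and otherwise the midpoint of the gap with the smallest clock between $Z$ and $Z'$.

Given $Z,Z'$, that gap is chosen with probability proportional to its length. So the variable lies between $Z$ and $Z'$ and has mean $(Z+Z')/2$. Bounding $\phi$ by its chord gives $\mathbb E\,\phi(X_\mu)\le\frac12\mathbb E[\phi(Z)+\phi(Z')]$, which is (i). In particular, $\mathbb EX_\mu$ is the mean of $\mu$.

**(ii)** First let $\nu$ arise from $\mu$ by moving mass $m$ from label $a$ to label $b\ne a$. Write $X=X_\mu$ and $Y=X_\nu$. We claim that

$$\Pr(X\ne Y)\le4m,\qquad \mathbb E|X-Y|\le3m|c_a-c_b|.\tag{7}$$

*The first bound.* Fix the clocks. Both runs reach $I$ with probability at most $\min(\mu(I),\nu(I))^2\le\mu(I)\nu(I)$. If their ratios there are $p$ and $p'$, their decisions differ with probability at most

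$$|p^2-p'^2|+|(1-p)^2-(1-p')^2|=2|p-p'|.$$

Therefore the runs part at $I$ with probability at most

$$2\,|\mu(I^-)\nu(I^+)-\nu(I^-)\mu(I^+)|.$$

This quantity vanishes if $I$ contains neither $a$ nor $b$, or if one child contains both. It equals $2m\mu(I)\le2m$ at the cell whose split separates $a$ from $b$. If $I$ contains exactly one of $a,b$, it equals $2m\mu(I')$, where $I'$ is the child containing neither. These children $I'$ are pairwise disjoint, so the total is at most $4m$.

*The second bound.* By the triangle inequality and symmetry, it suffices to treat $a=j$ and $b=j+1$. Let $J$ be the cell that is split at gap $j$. The ratios of the two runs agree except at $J$ and its descendants.

At $J$ we have $p'\le p$, so if the runs part there, then $Y>X$. In every cell strictly below $J$ we have $p'\ge p$, because $\nu$ has less mass at the right end of $J^-$ and more mass at the left end of $J^+$. Hence $X>Y$ is possible only if both runs enter the same child of $J$, and in that event $X\ge Y$.

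Condition on $\tau_j$, on the set $J^-$, and on the clocks of all gaps not inside $J^-$. This determines the ancestors of $J^-$. By memorylessness, the clocks inside $J^-$, minus $\tau_j$, are independent exponentials with their original rates. So the runs continue from $J^-$ as fresh runs for the conditional distributions on $J^-$.

By (i), given that both runs enter $J^-$, the expectation of $X-Y$ is the difference of the two conditional means. This difference equals

$$\frac{m}{\mu(J^-)\nu(J^-)}\sum_{r\in J^-}\mu(r)(c_j-c_r).$$

Both runs enter $J^-$ with probability at most $\mu(J^-)\nu(J^-)$. If this product is zero, there is no contribution. The same argument applies to $J^+$, and gives

$$\mathbb E(X-Y)_+\le m\,\mathbb E\Big[\sum_{r\in J^-}\mu(r)(c_j-c_r)+\sum_{r\in J^+}\mu(r)(c_r-c_{j+1})\Big].$$

A label $r\le j$ belongs to $J^-$ exactly when $\tau_j$ is the smallest of $\tau_r,\dots,\tau_j$. This has probability $\ell_j/(\ell_j+c_j-c_r)$. Thus $r$ contributes at most $\mu(r)\ell_j$ to the expectation on the right, and the same holds for $r>j$. Hence $\mathbb E(X-Y)_+\le m\ell_j$. Since $\mathbb E(Y-X)=m\ell_j$,

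$$\mathbb E|X-Y|=\mathbb E(Y-X)+2\,\mathbb E(X-Y)_+\le3m\ell_j.$$

This proves (7).

Now put $t=|c_a-c_b|$. A supporting line of $\psi$ at $t$ gives $A,B\ge0$ with $A+Bt=\psi(t)$ and $\psi(u)\le A\,\mathbf I(u\neq0)+Bu$ for all $u\ge0$. By (7),

$$\mathbb E\,\psi(|X-Y|)\le4mA+3mBt\le4m\,\psi(t).$$

For general $\mu$ and $\nu$, move the masses $\kappa(a,b)$ one at a time. A concave penalty is subadditive, so the bounds add. ∎

### Proof of Theorem 2

By Theorem 1, $\mathbb E\,\Phi(\hat{\mathbf x})$ is at most the value of (6). It remains to bound that value. We may assume that $\mathbf x\in[c_1,c_k]^d$.

Draw one uniform $\vartheta\in(0,1)$. Round each $x_i\in[c_j,c_{j+1}]$ to $\tilde x_i=c_{j+1}$ if $x_i-c_j>\vartheta\ell_j$, and to $\tilde x_i=c_j$ otherwise. This map is monotone and unbiased, so $\mathbb E|\tilde x_i-\tilde x_{i'}|=|x_i-x_{i'}|$. Jensen's inequality gives $\mathbb E\,g(\mathbf D\tilde{\mathbf x})\le g(\mathbf{Dx})$.

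If $x_i$ is not a label, then by (5) its gap has length at most $\max(\delta,\epsilon|x_i-y_i|)$. Hence

$$\mathbb E\,\tfrac12\|\tilde{\mathbf x}-\mathbf y\|^2\le(1+\epsilon^2/4)\,\tfrac12\|\mathbf x-\mathbf y\|^2+d\delta^2/8.$$

By (4), the last term is at most $\epsilon\Phi(\mathbf x)/8$. The marginals of $\tilde{\mathbf x}$ are feasible for (6), which proves the inequality. The running time follows from $k=O\big(d\epsilon^{-1}\log(2+(c_k-c_1)/\delta)\big)$. ∎

### Two Tools for the Lower Bounds

A *weighted instance* is a function

$$\Psi(\mathbf x)=\sum_r m_r(x_{i_r}-y_r)^2+\sum_{e=(i,j)}w_e\,\psi(|x_i-x_j|),\qquad m_r,w_e\ge0.$$

A vertex may carry any number of data terms. In our reductions, all $y_r$ lie in $[0,M]$ and all weights sum to at most $M$, for a constant $M$. By rescaling, a weighted instance for $\psi(S\,\cdot)/c$, with constants $S,c>0$, is a weighted instance for $\psi$. Fixed real constants in the weights may be replaced by close rationals.

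**Lemma 1** *Fix $M,K,\epsilon>0$. From such a $\Psi$ one can build, in polynomial time, a number $\Lambda$ and an instance of (2) with common penalty $\psi$ such that*

$$\min(K,\inf\Psi)-\epsilon\le\Phi^*/\Lambda\le\inf\Psi+\epsilon.$$

*Proof.* Put $\theta=\epsilon/(2M^2)$. Give each original vertex the datum 0, and replace edge $e$ by $\lceil\Lambda w_e\rceil$ parallel edges. Replace data term $r$ by $\lceil2\Lambda m_r\rceil$ new vertices with datum $y_r$. Join each of them to $i_r$ by at least $\Lambda K/\psi(\theta)$ parallel edges. We may restrict all values to $[0,M]$.

Giving each new vertex the value of its neighbor proves the upper bound, once $\Lambda$ is a large constant multiple of the size of $\Psi$. Conversely, if $\Phi(\mathbf x)<\Lambda K$, then each new vertex is within $\theta$ of its neighbor. Hence $\Psi(\mathbf x)\le\Phi(\mathbf x)/\Lambda+2\theta M^2$. ∎

So it suffices to prove hardness for weighted instances.

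A *unique game* is a list of constraints $(u,u',\sigma)$ on a finite set, where each $\sigma$ permutes $\{1,\dots,R\}$. A labeling $L$ satisfies the constraint if $\sigma(L(u))=L(u')$. UGC (Khot 2002) states that for every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish two cases: some labeling satisfies a $1-\eta$ fraction of the constraints, or none satisfies more than an $\eta$ fraction.

We use the following form of the KKL theorem (Kahn, Kalai, and Linial 1988; O'Donnell 2014, Section 9.6). If a Boolean function on the uniform cube has total influence at most $T$ and takes each value with probability at least $\beta>0$, then some variable has influence at least $\tau(T,\beta)>0$, whatever the dimension.

Write $[q]=\{0,\dots,q-1\}$. For a function $X$ on a weighted graph, $\operatorname{cut}(X)$ is the weight of the edges whose ends receive different values. The next construction follows Chawla et al. (2006). We combine it with small gap instances in the manner of Manokaran et al. (2008).

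**Lemma 2** *Assume UGC. Fix a power of two $q\ge2$ and $\gamma\in(0,1)$. There is a constant $W$ for which the following problem is NP-hard. The input is a graph $H$ on a set $\mathcal V$ with total edge weight at most $W$, a distribution $P$ on $\mathcal V$, and a $P$-preserving action on $\mathcal V$ of the permutations of $[q]$. One must distinguish two cases.*

*Yes: some $h:\mathcal V\to[q]$ has $\operatorname{cut}(h)\le\gamma$ and $h(\pi v)=\pi(h(v))$ for all $\pi,v$.*

*No: every $F:\mathcal V\to\{0,1\}$ and every $\pi$ satisfy $\Pr_{v\sim P}[F(v)\ne F(\pi v)]\le\gamma(1+\operatorname{cut}(F))$.*

*Proof.* Take a unique game and add the reverse of each constraint, so that both ends of a random constraint have the same law. Let $\mathcal V$ consist of the pairs $(u,\omega)$ with $\omega\in[q]^R$. Under $P$, the element $u$ has that law and $\omega$ is uniform. A permutation of $[q]$ acts on every coordinate of $\omega$.

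Write $F_u=F(u,\cdot)$. Let $I_r(F_u)$ be the probability that resampling $\omega_r$ changes $F_u$, and put $I(F_u)=\sum_rI_r(F_u)$. For a constraint $(u,u',\sigma)$, put $\Delta=\Pr_\omega[F_u(\omega)\ne F_{u'}(\omega')]$, where $\omega'_{\sigma(r)}=\omega_r$. Define the edge weights by

$$\operatorname{cut}(F)=\tfrac\gamma2\,\mathbb E\,I(F_u)+B\,\mathbb E\,\Delta,$$

with $B$ chosen below. Their sum is at most $W=R+B$.

Put $T=32/\gamma^3$, and let $\beta_u$ be the probability of the rarer value of a Boolean $F_u$. Encode each coordinate by $\log_2q$ bits. Each bit of coordinate $r$ has influence at most $2I_r(F_u)$. By KKL, there is $\tau=\tau(q,\gamma)>0$ such that $I(F_u)\le T$ and $\beta_u\ge\gamma/4$ imply $\max_rI_r(F_u)\ge\tau$. Choose

$$B=\frac{32}{\gamma^2\tau},\qquad \eta<\min\Big\{\frac\gamma{2B},\ \frac\gamma4\Big(\frac\tau{2T}\Big)^2\Big\}.$$

If $L$ satisfies a $1-\eta$ fraction of the constraints, take $h(u,\omega)=\omega_{L(u)}$. It commutes with the action, and $\operatorname{cut}(h)\le\gamma/2+B\eta\le\gamma$.

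Conversely, suppose that $F$ and $\pi$ violate the No condition. Then $\operatorname{cut}(F)<1/\gamma$, and $\mathbb E[2\beta_u]\ge\Pr[F(v)\ne F(\pi v)]>\gamma$. Consequently,

$$\Pr[\beta_u\ge\gamma/4]\ge\gamma/2,\qquad\Pr[I(F_u)>T]\le\gamma/16,\qquad\Pr[\Delta>\tau/4]\le\gamma/8.$$

So at least a $\gamma/4$ fraction of the constraints have $\beta_u\ge\gamma/4$, $\Delta\le\tau/4$ and $I(F_u),I(F_{u'})\le T$. For each such constraint, some $r$ has $I_r(F_u)\ge\tau$, and then $I_{\sigma(r)}(F_{u'})\ge\tau-2\Delta\ge\tau/2$.

Label each $u$ by a uniformly random $r$ with $I_r(F_u)\ge\tau/2$, if there is one. Each end of such a constraint has at most $2T/\tau$ choices. The expected fraction of satisfied constraints therefore exceeds $\eta$. ∎

In the Yes case, $h(v)$ is uniform on $[q]$ by invariance. In the No case, every $\pi$ satisfies

$$\mathbb E|X(v)-X(\pi v)|\le\gamma\Big(1+\sum_{vv'\in H}w_{vv'}|X(v)-X(v')|\Big)\quad\text{for }X:\mathcal V\to[0,1],\tag{8}$$

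$$\Pr[X(v)\ne X(\pi v)]\le\gamma\big(2+\operatorname{cut}(X)\big)\quad\text{for }X:\mathcal V\to\mathbb R.\tag{9}$$

For (8), threshold $X$ at a uniform level. For (9), assign an independent fair bit to each value of $X$.

### Proof of Theorem 3

We force a signal to rise from 0 to 1 across many layers. One kind of connection makes large steps expensive, and another makes small steps expensive. Only in the Yes case can both be cheap. Lee (2017) used a related layered construction for length-bounded cuts.

**Scales.** Put $b=a/2$. Fix a large power of two $q$, and apply Lemma 2 with $\gamma=q^{-2}$. Put $\theta=1/(2q(W+1))$.

Let $S$ minimize $\psi(n)/n^{1-b}$ over the integers $1\le n\le n_0$. This ratio is positive and tends to zero, so $S\to\infty$ as $n_0\to\infty$. Take $n_0$ so large that $S^{b-1}\le\theta$, and set $\bar\psi(t)=\psi(St)/\psi(S)$. Then

$$\bar\psi(t)\le1,\qquad t\le t^{1-b}\le2\bar\psi(t)+\theta\qquad(0\le t\le1).\tag{10}$$

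For $St\ge1$, the last inequality follows by rounding $St$ down to an integer. For $St<1$, it follows from $t^{1-b}\le\theta$.

Similarly, let $s$ minimize $\bar\psi(t)/t^{1+b}$ over $t\in\{1,\frac12,\dots,2^{-n_1}\}$. This ratio tends to zero as $t\to0$, so $s\le1/q$ for large $n_1$. Rounding $t$ down to a power of two gives

$$(t/s)^{1+b}\le4\bar\psi(t)/\bar\psi(s)\qquad(s\le t\le1).\tag{11}$$

All these numbers are independent of the input graph $H$.

**The instance.** Let $\pi$ be the shift $j\mapsto j+1 \bmod q$. The penalty is $\bar\psi$, and the main variables are $X_l(v)$ for $0\le l\le2q$ and $v\in\mathcal V$. The data term is $q\,\mathbb E[X_0(v)^2+(X_{2q}(v)-1)^2]$. For each $l=1,\dots,2q$ we add:

- for each $v$, a path of $N=1/(qs)$ edges from $X_{l-1}(v)$ to $X_l(v)$ through new vertices, each edge having weight $P(v)s/\bar\psi(s)$;
- for each $v$, a *shifted edge* of weight $P(v)$ from $X_{l-1}(\pi v)$ to $X_l(v)$;
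- a copy of $H$ on layer $l-1$.

**Yes case.** Let $X_l(v)$ be $(l+h(v)-q)/q$ clipped to $[0,1]$, and interpolate linearly along the paths. The data term is zero. Path increments are at most $s$, so the paths cost at most $2qNs=2$. A shifted edge has equal ends unless $h(v)=q-1$, so these edges cost at most 2. The copies of $H$ cost at most $2q\gamma\le1$. The total is at most 5.

**No case.** Take a solution of cost $K$ with values in $[0,1]$. Put

$$d_l=|X_l(v)-X_{l-1}(v)|,\qquad d_l'=|X_l(v)-X_{l-1}(\pi v)|.$$

Let $e_l$ be the sum of those absolute increments on the corresponding path that exceed $s\sqrt q$. The remaining increments sum to at most $Ns\sqrt q=q^{-1/2}$. Thus $d_l\le e_l+q^{-1/2}$, and so

$$d_l\le e_l+\min(d_l',q^{-1/2})+|d_l-d_l'|.$$

We bound the three terms in turn. By (11), an increment $t>s\sqrt q$ satisfies $t\le4q^{-b/2}s\bar\psi(t)/\bar\psi(s)$. Hence

$$\sum_l\mathbb E\,e_l\le4Kq^{-b/2}.$$

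By (10),

$$\sum_l\mathbb E\min(d_l',q^{-1/2})\le q^{-b/2}\sum_l\mathbb E\,(d_l')^{1-b}\le(2K+1)q^{-b/2}.$$

By (8) and (10),

$$\sum_l\mathbb E|d_l-d_l'|\le\sum_l\mathbb E|X_{l-1}(v)-X_{l-1}(\pi v)|\le\gamma(2q+2K+1).$$

On the other hand, the data term gives $\sum_l\mathbb E\,d_l\ge\mathbb E[X_{2q}-X_0]\ge1-\sqrt{2K/q}$. Altogether,

$$1\le\sqrt{2K/q}+(6K+1)q^{-b/2}+(2q+2K+1)q^{-2}.$$

For large $q$, this forces $K$ to exceed any prescribed constant. Lemma 1 completes the proof. ∎

### Proof of Theorem 4

A positive semi-algebraic function is asymptotic to a multiple of a rational power at zero and at infinity. By (A2), $\psi$ is therefore within constant factors of

$$\psi_0(t)=t^\alpha\ \ (0<t\le1),\qquad\psi_0(t)=t^\beta\ \ (t\ge1),\qquad\psi_0(0)=0,$$

for some rational $\alpha,\beta\ge0$. Case (i) means $\alpha>1>\beta$, and then Theorem 3 applies. Three cases remain. We read $0^0$ as 0.

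If $\alpha,\beta\le1$, then $\psi_0$ is within a factor 2 of the concave penalty $\min(t,1)^\alpha+\min(t,t^\beta)$. Theorem 2 applies.

If $\alpha,\beta\ge1$, then $\psi_0$ is within constant factors of the convex penalty $\int_0^t\psi_0(u)u^{-1}du$. By the lower bound (4), the ellipsoid method solves the resulting convex problem within factor 2 in polynomial time.

If $\alpha<1<\beta$, put $\zeta(t)=\min(t,1)^\alpha$ and $\phi(t)=\max(t,t^\beta)$. Both are at most $\psi_0$, the first is concave, and the second is convex. Compute constant-factor solutions $\mathbf u$ for $\zeta$ and $\mathbf v$ for $\phi$. Partition the line into unit intervals with a uniform random shift. Let $x_i$ be the projection of $u_i$ onto the closure of the interval containing $v_i$.

Since $x_i$ lies between $u_i$ and $v_i$, we have $(x_i-y_i)^2\le(u_i-y_i)^2+(v_i-y_i)^2$. Consider an edge $(i,j)$, and put $t=|v_i-v_j|$. If $v_i$ and $v_j$ share an interval, then $\psi_0(|x_i-x_j|)\le\zeta(|u_i-u_j|)$. They are separated with probability $\min(1,t)$, and the edge then costs at most $(t+2)^\beta$. Finally, $\min(1,t)(t+2)^\beta\le3^\beta\phi(t)$.

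So the expected $\psi_0$-objective of $\mathbf x$ is at most the $\zeta$-objective of $\mathbf u$ plus $3^\beta$ times the $\phi$-objective of $\mathbf v$. In expectation, this is $O(\Phi^*)$. ∎

### Proof of Theorem 5

The usual hard instances for the $\ell_0$ penalty restrict each vertex to a list of labels. A quadratic loss can only keep a vertex near the convex hull of its list. The next lemma shows that this is enough. It adapts the recursive lower bound of Bun et al. (2015) for finding an interior point privately.

For a vector $\mathbf z$, write $\operatorname{sp}(\mathbf z)=1+\max\mathbf z-\min\mathbf z$.

**Lemma 3** *For all $n\ge1$, $\xi>0$ and $A\ge1$, there is a finitely supported random vector $\mathbf z$ of $n$ positive integers with the following property. If each real function $X_i(\mathbf z)$ does not depend on the coordinate $z_i$, then*

$$\Pr\big[X_1=\dots=X_n\ \text{ and }\ |X_1-z_1|\le A\operatorname{sp}(\mathbf z)\big]\le\xi.$$

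*Proof.* For $n=1$, take $z_1$ uniform on a long interval of integers.

For $n>1$, let $\mathbf m=(m_2,\dots,m_n)$ be given by the lemma with parameters $(n-1,\xi/2,1)$. Take a large integer $B\ge A$, and an integer $N$ that is at least $B^{\max\mathbf m}$ on the whole support of $\mathbf m$. Independently draw $z_1$ uniformly from $\{1,\dots,N\}$ and $U_2,\dots,U_n$ uniformly from $[0,1)$. Set

$$z_i=z_1+\lfloor U_iB^{m_i}\rfloor\qquad(i\ge2).$$

On the event in question, $|X_1-z_1|\le B^{\max\mathbf m+1}$. Put $r=B^{\min\mathbf m-1}$, and split the event into two parts.

Suppose first that $|X_1-z_1|\ge r$. Then the numbers $Y_i=\log_B\max(1,|X_i-z_1|)$, $i\ge2$, are equal and lie within $\operatorname{sp}(\mathbf m)$ of $m_2$. Given $z_1$ and $U_2,\dots,U_n$, the function $Y_i$ does not depend on $m_i$. By induction, this part has probability at most $\xi/2$.

It remains to bound $\Pr[|X_1-z_1|<r]$. Given $\mathbf m$, the variables $z_1,z_2-z_1,\dots,z_n-z_1$ are independent and uniform on intervals of at least $Br$ integers. Adding $2jr$ to $z_1$, with $z_2,\dots,z_n$ unchanged, therefore changes the law of $\mathbf z$ by at most $2jn/B$ in total variation. It leaves $X_1$ unchanged. The events $|X_1-z_1-2jr|<r$, for $j=1,\dots,J$, are disjoint. Hence

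$$\Pr[|X_1-z_1|<r]\le1/J+2Jn/B.$$

This is at most $\xi/2$ if we choose first $J$ and then $B$ large enough. ∎

**The instance for $\ell_0$.** Fix a large power of two $q$ and small $\xi,\gamma>0$. Put $n=q+1$, and read indices modulo $n$. Take $\mathbf z$ from Lemma 3 with $\xi A^2\ge2$, and take $H$ from Lemma 2.

Let $\mathbf z_{-i}$ be $\mathbf z$ without its $i$th coordinate. There is one variable for each triple $(i,\mathbf z_{-i},v)$, which we write as $X_i(\mathbf z,v)$.

Fix bijections $\iota_i:[q]\to\{1,\dots,n\}\setminus\{i\}$. Let $\pi_i$ be the permutation of $[q]$ with $\iota_{i+1}(\pi_i(j))=\iota_i(j)$ whenever $\iota_i(j)\ne i+1$. The objective is

$$\xi\,\mathbb E_{\mathbf z,v}\frac{(X_1(\mathbf z,v)-z_1)^2}{\operatorname{sp}(\mathbf z)^2}+\sum_{i=1}^n\Pr_{\mathbf z,v}\big[X_i(\mathbf z,v)\ne X_{i+1}(\mathbf z,\pi_iv)\big]+\sum_{i=1}^n\mathbb E_{\mathbf z}\operatorname{cut}\big(X_i(\mathbf z,\cdot)\big).$$

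**Yes case.** Set $X_i(\mathbf z,v)=z_{\iota_i(h(v))}$, which does not depend on $z_i$. The three terms are at most $\xi$, $n/q$ and $n\gamma$.

**No case.** Consider a solution of cost at most 2. By (9), replacing each $\pi_iv$ by $v$ changes the middle term by at most $\gamma(2n+2)$.

After this replacement, fix $v$ and apply Lemma 3. With probability at least $1-\xi$ over $\mathbf z$, one of two things happens. Either the $X_i(\mathbf z,v)$ are not all equal, and then at least two consecutive pairs on the cycle differ. Or $|X_1-z_1|>A\operatorname{sp}(\mathbf z)$, and then the data term contributes at least $\xi A^2\ge2$. The cost is therefore at least $2(1-\xi)-\gamma(2n+2)$.

The ratio between the two cases approaches 2 when $q$ is large and $\xi$ and $n\gamma$ are small.

**General $\psi$.** The data of this instance lie in a fixed interval $[0,M]$, and its total weight is bounded by a constant. Fix a small $\theta>0$, and replace $\mathbf I(t\ne0)$ by $\bar\psi(t)=\psi(St)/\psi(SM)$. Since $\psi(2t)/\psi(t)\to1$, a large integer $S$ gives $\bar\psi(\theta^2)\ge1-\theta$.

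On $[0,M]$ we have $\bar\psi(t)\le\mathbf I(t\ne0)$, so the optimum does not increase. Conversely, round any solution with values in $[0,M]$ to a randomly shifted grid of spacing $\theta$. Two values at distance $t$ are separated with probability $\min(1,t/\theta)\le\bar\psi(t)+\theta$, and the data term changes by $O(\theta)$. So the optimum decreases by at most $O(\theta)$. Taking $\theta$ small and applying Lemma 1 completes the proof. ∎
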